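\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Vs}{\mathcal{V}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\Ine}{\mathbf{Ineff}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\exaul}{\texttt{ExAUL}}

\title{A Short Proof of Selective Risk Control\\ Under Adversarial Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative system that may abstain should keep the error rate of its answers, the \emph{selective risk} (SR), near a prescribed level. Lee, Jung, and Park proved that their algorithm \exaul{} has SR violation $\mathcal{O}(\sqrt{T\ln|\Hs|})$ with high probability, over $T$ rounds of adversarial bandit feedback with a set $\Hs$ of thresholds. Their proof follows Neu's analysis of implicit exploration: it bounds the regret on estimated losses and then returns to the true losses by two concentration arguments. We give a proof without these stages. We track a single quantity, the exponentiated regret against a threshold divided by the probability of that threshold. An average over the two outcomes of a round, answering and abstaining, shows that it grows in expectation by a factor of at most $1+\frac32\eta^2$ for a learning rate $\eta\le1$. Markov's inequality then gives the theorem for the same algorithm, parameters, and adversaries, with leading constant $5/2$ in place of $4$. The accompanying regret bound follows as well.
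\end{abstract}

\section{Introduction}
\label{sec:intro}

A language model can avoid many false statements by declining to answer when its confidence score is below a threshold. With i.i.d.\ labeled data, the threshold can be calibrated in advance \cite{geifman2017,yadkori2024}. A deployed system faces a harder task, because the questions may react to its behavior and only the answers it releases are ever graded.

Lee, Jung, and Park \cite{lee2026} formalize this task and solve it with \exaul, an exponential-weights algorithm over thresholds. Their main result \cite[Theorem~1]{lee2026} bounds, with high probability, the amount by which the accumulated error exceeds an allowance of $\alpha$ per answer. Its proof passes through a regret bound for estimated losses, two concentration bounds for the estimates, a union bound over thresholds, and a conversion from regret to risk. The estimated losses, which take up most of this work, do not appear in the conclusion. This raises a question: ``\emph{can the violation be bounded directly, one round at a time?}''

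We show that it can. First, the violation is determined by the number of answers and the regret against one fixed threshold, the one that always abstains (Lemma~\ref{lem:identity}). Second, for a fixed threshold $\tau$, we consider the potential
\[
M_t=\frac{\exp(\eta\cdot\text{regret against $\tau$ after $t$ rounds})}{\text{probability of drawing $\tau$ in round $t+1$}}.
\]
In each round $M_t/M_{t-1}$ takes one of two explicit values, and for $\eta\le 1$ their mean is at most $1+\frac32\eta^2$. This bounds an exponential moment of the true regret (Lemma~\ref{lem:moment}). Finally, Markov's inequality gives the main theorem of \cite{lee2026} with smaller constants (Theorem~\ref{thm:sr}), and also their regret bound (Theorem~\ref{thm:regret}). The proofs rely on no result from online learning and no martingale concentration inequality.

\subsection{Related Work}
\label{sec:rel}

We describe the closest earlier analyses and what we take from each.

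\para{Online Conformal Abstention.}
The model, the loss, the algorithm, and the theorems reproved here are due to \cite{lee2026}. That paper also observes that the thresholds split into two groups in each round. The proof of its conversion lemma uses the always-abstaining threshold, and our Lemma~\ref{lem:identity} is that comparison written as an identity. A version of \exaul{} with nonuniform initial weights is studied in \cite{shielding2026}.

\para{Implicit Exploration.}
The loss estimator of \exaul{} is an implicit exploration (IX) estimator, introduced by Koc\'ak et al.\ \cite{kocak2014} and analyzed in high probability by Neu \cite{neu2015}; see \cite{luo2023} for time-varying feedback graphs. Indeed, \exaul{} is Neu's \texttt{Exp4-IX}, a variant of \texttt{Exp4} \cite{auer2002}, with the thresholds as experts and with two actions, answering and abstaining. In this case \cite[Theorem~2]{neu2015} has the same tuning as \cite{lee2026}, and the same regret bound up to a factor of two in the confidence term. Neu's argument, which remains the standard one (see, e.g., \cite[Appendix~E.2]{jin2026}), is the simplest earlier route to the theorem that we know. It combines the second-order regret bound for exponential weights with two applications of a concentration lemma. We need neither result, but we keep the scalar inequality behind that lemma, (\ref{eq:ix}) below. Appendix~\ref{sec:compare} compares the two proofs.

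\para{Potentials Based on the Comparator's Probability.}
The potential $\eta^{-1}\ln(1/p_t(\tau))$ is classical for exponential weights. Closest to our approach, Dani and Hayes \cite{dani2006} track the sum of this potential, the true regret against $\tau$, and an auxiliary account, and they distinguish whether or not $\tau$ is drawn. They analyze a different algorithm, and bound the drift and the fluctuations of the sum separately with martingale tail inequalities. Our $M_t$ is the exponential of $\eta$ times their first two terms. Denisov and Walton \cite{denisov2020} use the reciprocal of the best arm's probability as a Lyapunov function in stochastic bandits. Our contribution is the observation that, under the IX update, a single conditional expectation of $M_t$ replaces the whole regret analysis.

\section{Selective Risk Control Under Adversarial Bandit Feedback}
\label{sec:problem}

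We recall the setup of \cite{lee2026}. Fix a horizon $T\in\mathbb{N}$, a risk level $\alpha\in(0,1)$, and a finite set of thresholds $\Hs\subset[0,1]$ with $|\Hs|\ge2$ and $1\in\Hs$. The grids $\{k/(H-1):k=0,\dots,H-1\}$ of \cite{lee2026} are such sets. Round $t$ proceeds as follows.
\begin{enumerate}
\item An adversary picks a question and its true answer. These determine the score $f_t\in[0,1)$ and the error $e_t\in[0,1]$ of the generated answer.
\item The learner draws a threshold $\tau_t$ from a distribution $p_t$ on $\Hs$.
\item If $\tau_t\le f_t$, the learner answers and observes $e_t$. Otherwise it abstains.
\end{enumerate}
The adversary is adaptive and non-anticipating: $(f_t,e_t)$ may be any randomized function of the past, and given the past and $(f_t,e_t)$, the law of $\tau_t$ is $p_t$. Since $f_t<1$, the threshold $\tau=1$ always abstains. (In \cite{lee2026} the feedback is set to $1$ on abstention; that value enters none of the formulas below.) The \emph{SR violation} and the \emph{inefficiency} are
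\[
\Vs_T\coloneqq\sum_{t=1}^T\one(\tau_t\le f_t)\,(e_t-\alpha),
\qquad
\Ine_T\coloneqq\frac1T\sum_{t=1}^T\one(\tau_t>f_t).
\]

\para{Goal.}
We aim to prove \cite[Theorem~1]{lee2026}. It states that for every $\delta\in(0,1)$, \exaul{} (Algorithm~\ref{alg:exaul}) with $\eta=2\gamma=\sqrt{\ln|\Hs|/T}$ satisfies
\begin{equation}
\frac1T\Vs_T\le\frac{1-\Ine_T}{\sqrt T}+\Bigl(1+\frac1{\sqrt T}\Bigr)\left(4\sqrt{\frac{\ln|\Hs|}{T}}+\Bigl(\frac1T+\frac{1}{\sqrt{T\ln|\Hs|}}\Bigr)\ln\frac2\delta\right)
\label{eq:goal}
\end{equation}
with probability at least $1-\delta$. The loss parameter is $\lambda=\sqrt T$, as chosen in \cite[Lemma~1]{lee2026}.

\section{\exaul: Analysis with a Single Potential}
\label{sec:method}

We first recall the loss and the algorithm (Section~\ref{sec:alg}). We then express $\Vs_T$ through the regret against $\tau=1$ (Section~\ref{sec:conversion}) and bound an exponential moment of that regret (Section~\ref{sec:potential}).

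\subsection{Loss, Regret, and Algorithm}
\label{sec:alg}

In round $t$, the score splits $\Hs$ into two \emph{sides}, $\{\tau\le f_t\}$ and $\{\tau>f_t\}$. We write $\Hs_t(\tau)$ for the side containing $\tau$. For $\lambda>0$, the loss of \cite{lee2026} is
\begin{equation}
\ell_t(\tau)\coloneqq\frac1{1+\lambda}\cdot
\begin{cases}
\lambda e_t&\text{if }\tau\le f_t,\\
1+\lambda\alpha&\text{if }\tau>f_t.
\end{cases}
\label{eq:loss}
\end{equation}
It lies in $[0,1]$ and is constant on each side. The regret against $\tau$ and the overall regret are
\[
\Reg_t(\tau)\coloneqq\sum_{s=1}^t\bigl(\ell_s(\tau_s)-\ell_s(\tau)\bigr),
\qquad
\Reg_T\coloneqq\max_{\tau\in\Hs}\Reg_T(\tau).
\]
In each round, \exaul{} shrinks the probabilities on the drawn side by a common factor and renormalizes.

\begin{algorithm}[ht]
\caption{\exaul{} \cite{lee2026}, written with normalized weights}
\label{alg:exaul}
\begin{algorithmic}[1]
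\State $p_1(\tau)\gets1/|\Hs|$ for all $\tau\in\Hs$
\For{$t=1,\dots,T$}
\State Draw $\tau_t\sim p_t$, and observe $f_t$ and $\ell_t(\tau_t)$
\State $z_t\gets\eta\,\ell_t(\tau_t)\big/\bigl(\gamma+\sum_{\tau\in\Hs_t(\tau_t)}p_t(\tau)\bigr)$
\State $p_{t+1}(\tau)\propto p_t(\tau)\exp\bigl(-z_t\one(\tau\in\Hs_t(\tau_t))\bigr)$ for all $\tau\in\Hs$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Conversion: From One Comparator to the SR Violation}
\label{sec:conversion}

To bound the violation, it is enough to compete with the always-abstaining threshold. The one-line proof is in Appendix~\ref{proof:identity}.

\begin{lemma}
\label{lem:identity}
For every $\lambda>0$ and every outcome of the game,
\[
\Vs_T=\frac{T(1-\Ine_T)}{\lambda}+\Bigl(1+\frac1\lambda\Bigr)\Reg_T(1).
\]
\end{lemma}

\subsection{Potential: From One Round to a High-Probability Bound}
\label{sec:potential}

Fix $\tau\in\Hs$ and define
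\begin{equation}
M_t\coloneqq\frac{\exp(\eta\,\Reg_t(\tau))}{p_{t+1}(\tau)},\qquad t=0,\dots,T.
\label{eq:potential}
\end{equation}
Then $M_0=|\Hs|$ and $M_T\ge\exp(\eta\,\Reg_T(\tau))$. When the learner draws the side of $\tau$, the regret stays fixed and $\tau$ loses probability, so the loss of $\tau$ pushes $M_t$ up. When it draws the other side, the loss of $\tau$ is subtracted from the regret and pushes $M_t$ down, while the learner's own loss is offset by the probability that $\tau$ gains. In expectation the first-order effects cancel. Appendix~\ref{proof:moment} carries out this computation and proves the following lemma.

\begin{lemma}
\label{lem:moment}
For every $\lambda>0$, $\eta=2\gamma>0$, and fixed $\tau\in\Hs$, Algorithm~\ref{alg:exaul} satisfies
\[
\Exp\exp\bigl(\eta\,\Reg_T(\tau)\bigr)\le|\Hs|\exp\bigl(\tfrac32\eta^2T\bigr).
\]
\end{lemma}

\para{SR Violation Bound.}
By Lemma~\ref{lem:moment} with $\tau=1$ and Markov's inequality, with probability at least $1-\delta$,
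\[
\Reg_T(1)\le\frac{\ln(|\Hs|/\delta)}{\eta}+\frac32\eta T
=\frac52\sqrt{T\ln|\Hs|}+\sqrt{\frac{T}{\ln|\Hs|}}\,\ln\frac1\delta,
\]
where the equality is for $\eta=\sqrt{\ln|\Hs|/T}$. Substituting this into Lemma~\ref{lem:identity} with $\lambda=\sqrt T$ and dividing by $T$ proves the main theorem.

\begin{theorem}
\label{thm:sr}
Let $T\in\mathbb N$, $\alpha,\delta\in(0,1)$, $\lambda=\sqrt T$, and $\eta=2\gamma=\sqrt{\ln|\Hs|/T}$. Against any non-anticipating adaptive adversary, with probability at least $1-\delta$, Algorithm~\ref{alg:exaul} satisfies
\[
\frac1T\Vs_T\le\frac{1-\Ine_T}{\sqrt T}+\Bigl(1+\frac1{\sqrt T}\Bigr)\left(\frac52\sqrt{\frac{\ln|\Hs|}{T}}+\frac{\ln(1/\delta)}{\sqrt{T\ln|\Hs|}}\right),
\]
and hence also (\ref{eq:goal}).
\end{theorem}

As in \cite{lee2026}, the parameters do not depend on $\delta$, and no relation between $T$ and $|\Hs|$ is assumed.

\para{Regret Bound.}
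Theorem~\ref{thm:sr} needs no bound on the overall regret $\Reg_T$. That bound, \cite[Theorem~4]{lee2026}, follows by summing Lemma~\ref{lem:moment} over $\tau$; we state it as Theorem~\ref{thm:regret} in Appendix~\ref{sec:regret}.

\section{Conclusion}

We proved the SR violation bound and the regret bound of \exaul{} from the one-round growth of the potential (\ref{eq:potential}). The argument works with the true regret throughout, so the estimated losses are never summed or shown to concentrate. It also lowers the constants in both theorems.

\para{Limitation.}
We treat constant parameters $\eta=2\gamma$, which is the setting of both theorems as stated in \cite{lee2026}. We do not treat the time-varying learning rates considered in \cite{neu2015} and in the appendix of \cite{lee2026}. The orders of the bounds are unchanged, and we do not claim that the constants are optimal.

\appendix

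\section{Theorem on the Regret Bound}
\label{sec:regret}

\begin{theorem}
\label{thm:regret}
Let $T\in\mathbb N$, $\alpha,\delta\in(0,1)$, $\lambda>0$, and $\eta=2\gamma=\sqrt{\ln|\Hs|/T}$. Against any non-anticipating adaptive adversary, with probability at least $1-\delta$, Algorithm~\ref{alg:exaul} satisfies
\[
\Reg_T\le\frac72\sqrt{T\ln|\Hs|}+\sqrt{\frac{T}{\ln|\Hs|}}\,\ln\frac1\delta.
\]
\end{theorem}

This implies \cite[Theorem~4]{lee2026}, whose bound is $4\sqrt{T\ln|\Hs|}+(1+\sqrt{T/\ln|\Hs|})\ln(2/\delta)$.

\section{Proofs}

\subsection{A Proof of Lemma \ref{lem:identity}}
\label{proof:identity}

By (\ref{eq:loss}), $(1+\lambda)(\ell_t(\tau_t)-\ell_t(1))=\one(\tau_t\le f_t)\,(\lambda(e_t-\alpha)-1)$, and summing over $t$ gives $(1+\lambda)\Reg_T(1)=\lambda\Vs_T-T(1-\Ine_T)$. \qed

\subsection{A Proof of Lemma \ref{lem:moment}}
\label{proof:moment}

If $\eta>1$, the claim follows from $\Reg_T(\tau)\le T$, so let $\eta\le1$. Besides $1+x\le\e^x$, we use
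\begin{align}
\e^{-x}&\le1-x+x^2/2&&\text{for }x\ge0,\label{eq:taylor}\\
\e^{s/(r+\gamma)}&\le1+s/r&&\text{for }r>0\text{ and }0\le s\le\eta.\label{eq:ix}
\end{align}
Here (\ref{eq:taylor}) is Taylor's bound, and (\ref{eq:ix}) holds because $1/x$ is convex and $s/2\le\gamma$:
\[
\ln\Bigl(1+\frac sr\Bigr)=\int_r^{r+s}\frac{dx}{x}\ge\frac{s}{r+s/2}\ge\frac{s}{r+\gamma}.
\]

Fix $t$, and let $\Exp_t$ denote expectation given the first $t-1$ rounds and $(f_t,e_t)$. Under this conditioning, $M_{t-1}$, $p_t$, and $\ell_t$ are fixed. Let $P>0$ be the $p_t$-probability of the side of $\tau$, and let $Q=1-P$. We claim that $\Exp_tM_t\le(1+\frac32\eta^2)M_{t-1}$. If $Q=0$ then $M_t=M_{t-1}$, so let $Q>0$. Let $u=\eta\ell_t(\tau)$, and let $v$ be $\eta$ times the loss on the other side. Both lie in $[0,\eta]$.

\para{First step: the side of $\tau$ is drawn.}
The regret does not change, and $p_{t+1}(\tau)=p_t(\tau)\e^{-z}/(P\e^{-z}+Q)$ with $z=u/(P+\gamma)$. By (\ref{eq:ix}),
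\begin{equation}
\frac{M_t}{M_{t-1}}=P+Q\e^{z}\le1+\frac{Qu}{P}.
\label{eq:same}
\end{equation}

\para{Second step: the other side is drawn.}
Now $p_{t+1}(\tau)=p_t(\tau)/(P+Q\e^{-z})$ with $z=v/(Q+\gamma)$. By (\ref{eq:taylor}) and $Qz=v-\gamma z\le\eta$,
\[
P+Q\e^{-z}\le1-Qz+\frac{Qz^2}{2}=1-v+\Bigl(\gamma+\frac{Qz}{2}\Bigr)z\le1-v+\eta z\le\e^{\eta z-v}.
\]
Therefore
\begin{equation}
\frac{M_t}{M_{t-1}}=\e^{v-u}\,(P+Q\e^{-z})\le\e^{-u}\,\e^{\eta z}\le\e^{-u}\Bigl(1+\frac{\eta^2}{Q}\Bigr),
\label{eq:other}
\end{equation}
where the last inequality is (\ref{eq:ix}) with $r=Q$ and $s=\eta v\le\eta^2\le\eta$.

\para{Third step: the average.}
The two cases have probabilities $P$ and $Q$. By (\ref{eq:same}), (\ref{eq:other}), and (\ref{eq:taylor}),
\[
\frac{\Exp_tM_t}{M_{t-1}}\le P+Q\,(u+\e^{-u})+\eta^2\le1+\frac{u^2}{2}+\eta^2\le1+\frac32\eta^2,
\]
as claimed. Iterating from $M_0=|\Hs|$ gives
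\[
\Exp\exp\bigl(\eta\,\Reg_T(\tau)\bigr)\le\Exp M_T\le|\Hs|\bigl(1+\tfrac32\eta^2\bigr)^T\le|\Hs|\exp\bigl(\tfrac32\eta^2T\bigr),
\]
which is the lemma. \qed

\subsection{A Proof of Theorem \ref{thm:regret}}

Since $\exp(\eta\,\Reg_T)\le\sum_{\tau\in\Hs}\exp(\eta\,\Reg_T(\tau))$, Lemma~\ref{lem:moment} gives $\Exp\exp(\eta\,\Reg_T)\le|\Hs|^2\exp(\frac32\eta^2T)$. By Markov's inequality, $\Reg_T\le\eta^{-1}\ln(|\Hs|^2/\delta)+\frac32\eta T$ with probability at least $1-\delta$. For $\eta=\sqrt{\ln|\Hs|/T}$, this is the stated bound. \qed

\section{Discussion}

\subsection{Comparison with the Standard Analysis}
\label{sec:compare}

In our notation, the analyses of \cite{neu2015,lee2026} first derive a regret bound for the estimated losses and then bound its bias and second-moment terms. The result is the pathwise inequality
\[
\eta\,\Reg_T(\tau)\le\ln|\Hs|+\sum_{t=1}^T\Bigl(z_t\one(\tau\in\Hs_t(\tau_t))-\eta\ell_t(\tau)\Bigr)+\eta\sum_{t=1}^Tz_t.
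\]
Each of the two random sums is then controlled by its own supermartingale and receives half of the failure probability, and the first is also subject to a union bound over $\tau$.

Our proof uses the same scalar inequalities, but it needs no such decomposition. It has one supermartingale, $M_t/(1+\frac32\eta^2)^t$, and one failure event. The decomposition charges a draw of the comparator's side to both sums, whereas in (\ref{eq:same}) the comparator's update and the normalization combine exactly into $P+Q\e^{z}$. In the leading constant of Theorem~\ref{thm:sr}, using only the comparator $\tau=1$ saves $1$, which would also be possible in the earlier analyses. The direct computation saves the remaining $1/2$.

\subsection{More Than Two Sides}

The order of the thresholds plays no role in Lemma~\ref{lem:moment}. Suppose that in each round the adversary partitions $\Hs$ into at most $K$ sides, with a loss in $[0,1]$ that is constant on each side, and let $\eta=2\gamma\le1$. Then (\ref{eq:same}) is unchanged. For every other side, the second step applies with $Q$ replaced by the probability of that side and $P$ by its complement. The average is thus at most $1+u^2/2+(K-1)\eta^2$, and as in the proof of Theorem~\ref{thm:regret},
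\[
\Reg_T\le\frac{\ln(|\Hs|^2/\delta)}{\eta}+\Bigl(K-\frac12\Bigr)\eta T
\]
with probability at least $1-\delta$. This covers \texttt{Exp4-IX} with deterministic experts and, when every side is a singleton, \texttt{Exp3-IX} with constant parameters.

\end{document}
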